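\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCw}{\mathcal{ALC}_{\overline{\forall}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\cod}{\mathsf{cod}}
\newcommand{\iso}{\leftrightarrows}
\newcommand{\RE}[1]{R_{(\exists R.#1)}}

\begin{document}
\title{A Short Proof of the Polynomial-Space Bound for a Sublogic of $\ALC$
under Category Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Brieulle, Le Duc and Vaillant obtained a logic $\ALCw$ by deleting, from a
categorical semantics of $\ALC$, the property that lets universal restrictions
act on existential ones. Their main theorem states that concept satisfiability
in $\ALCw$ with general TBoxes is decidable in polynomial space. We give a short
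proof that uses no saturation procedure. If a role object is read as a set of
edges, each going from an element to a non-empty set of elements, then all
arrows become inclusions. Conversely, one element for each pair of subconcepts
not joined by an arrow is enough to form a model. The same argument shows that
the problem is NP-complete.
\end{abstract}

\section{Introduction}

Description Logics (DLs) are the formalisms behind ontology languages such as
OWL. The basic DL $\ALC$ combines the Boolean connectives with existential and
universal restrictions over roles, and its concept satisfiability problem with
general TBoxes is EXPTIME-complete \cite{bhls}. In the categorical semantics of
Le Duc \cite{leduc}, concepts and roles are objects, and each constructor is
described by a few properties of arrows. These properties can be removed one at
a time. Brieulle, Le Duc and Vaillant \cite{blv} removed the one used to derive
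$\exists R.C\sqcap\forall R.D\to\exists R.(C\sqcap D)$, and called the remaining
logic $\ALCw$. Their main result \cite[Theorem~3]{blv} is that satisfiability of
an $\ALCw$ concept with respect to an arbitrary ontology is decidable in
polynomial space.

Their proof saturates a category with fifteen rules and an auxiliary procedure
for distributivity. It then compares the outcome, rule by rule, with a category
that may contain further objects. Such objects are the main difficulty, since a
derivation of $C_0\to\bot$ may pass through concepts and roles that do not occur
in the input. We deal with all of them at once by evaluating them in a model.

\begin{example}
The concept
$\exists\mathsf{owns}.\top\sqcap\forall\mathsf{owns}.\mathsf{Red}
\sqcap\forall\mathsf{owns}.\neg\mathsf{Red}$
is unsatisfiable in $\ALC$. Suppose, however, that people own non-empty
\emph{collections} of items. Read $\exists\mathsf{owns}.C$ as ``owns a
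collection made entirely of $C$'s''. Its dual $\forall\mathsf{owns}.C$ then says
``each collection owned contains a $C$''. The concept now holds of a person
whose only collection consists of a red item and a blue one.
\end{example}

We show that this reading captures satisfiability in $\ALCw$ exactly, and that
quadratically many elements suffice. The decision procedure just tries all such
models. It follows that the problem is NP-complete. The question of its
PSPACE-completeness, raised in \cite{blv}, thus has a negative answer unless
$\mathrm{NP}=\mathrm{PSPACE}$.

After a discussion of earlier work in Section~\ref{sec:related},
Section~\ref{sec:alc} fixes notation. Section~\ref{sec:cat} recalls the
categorical semantics and turns arrows into inclusions. Section~\ref{sec:reason}
builds the small model and proves the main result, Theorem~\ref{thm:main}. Its
proof consists of Lemmas~\ref{lem:basic}--\ref{lem:small}, and the only outside
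fact needed for the upper bounds is the existence of ultrafilters in Boolean
algebras.

\section{Related Work}\label{sec:related}

The agreement of categorical and set-theoretical satisfiability for full $\ALC$
is the subject of \cite{leduc} and of \cite[Theorem~2]{blv}, where it is derived
from a tableau algorithm. Le Duc and Brieulle \cite{lb} later extended the
semantics to $\mathcal{SH}$ and reached a tractable logic by weakening
disjunction as well. We know of no proof of the bound for $\ALCw$ other than
the one in \cite{blv}.

The closest results belong to monotone modal logic. The models used below are
its neighbourhood models, which go back to Montague and Scott (see
\cite{chellas}). We present them as relations between elements and sets, like
Peleg \cite{peleg}. Vardi \cite{vardi} proved that satisfiability in monotone
modal logic is NP-complete, and the idea that witnesses are needed only for
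\emph{pairs} of subformulas comes from his work. Shkatov and Van Alten
\cite{sva} used partial algebras to prove that the universal theory of
monotonic modal algebras is coNP-complete. Hausmann and Schr\"oder \cite{hs}
used tableaux and B\"uchi games to obtain an NP bound and polynomial-size models
in the presence of global assumptions and alternation-free fixpoints.

We therefore claim no new result about modal logic. Those results do not involve
a category of roles or the functors $\dom$ and $\cod$. To apply them to $\ALCw$,
one would still have to show that this apparatus yields no unexpected arrows
between concepts. Our contribution is an interpretation of role objects that
makes this evident (Lemma~\ref{lem:sound}). We then read the small model
directly off the category, by keeping a few points of the usual canonical model
(Lemma~\ref{lem:small}). No translation, partial algebra, tableau or game is
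required.

\section{Syntax and set semantics of $\ALC$}\label{sec:alc}

\begin{definition}[Concepts, ontologies and models]
Let $A$ range over concept names and $R$ over role names. \emph{Concepts} are
given by
\[
C,D::=A\mid\top\mid\bot\mid\neg C\mid C\sqcap D\mid C\sqcup D
\mid\exists R.C\mid\forall R.C .
\]
An \emph{ontology} (general TBox) $\Ont$ consists of finitely many axioms
$E\sqsubseteq F$ between concepts. An \emph{ordinary interpretation} $\I$ has a
domain $\Delta\neq\emptyset$, sets $A^\I\subseteq\Delta$ and relations
$R^\I\subseteq\Delta\times\Delta$. It reads $\top,\bot,\neg,\sqcap,\sqcup$ as
$\Delta$, $\emptyset$, complement, intersection and union. An element lies in
$(\exists R.C)^\I$ (resp.\ $(\forall R.C)^\I$) if some (resp.\ each) of its
$R^\I$-successors lies in $C^\I$. We call $\I$ a \emph{model} of $\Ont$ if
$E^\I\subseteq F^\I$ for all its axioms $E\sqsubseteq F$.
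\end{definition}

The logic $\ALCw$ has the same syntax. From now on we fix a concept $C_0$ and an
ontology $\Ont$.

\section{Category semantics of $\ALC$}\label{sec:cat}

We first collect Definitions~2--8 of \cite{blv}. Only the existence of arrows
matters: $X\to Y$ means that there is an arrow from $X$ to $Y$, and $X\iso Y$
that there are arrows both ways.

\begin{definition}[Ontology categories]\label{def:cat}
The \emph{concept objects} $X,Y,Z$ and \emph{role objects} $S,T$ are given by
\begin{align*}
X,Y&::=A\mid\top\mid\bot\mid\neg X\mid X\sqcap Y\mid X\sqcup Y
\mid\exists R.X\mid\forall R.X\mid\dom(S)\mid\cod(S),\\
S&::=R\mid R_\top\mid R_\bot\mid\RE{X},
\end{align*}
where $\dom(R_\top)=\cod(R_\top)=\top$ and $\dom(R_\bot)=\cod(R_\bot)=\bot$.
They form categories $\mathscr{C}_c$ and $\mathscr{C}_r$, whose arrows are
generated by identities, composition and the following properties.
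\begin{align}
&\bot\to X\to\top,\quad R_\bot\to S\to R_\top,\quad
 E\to F\ \text{ for }E\sqsubseteq F\in\Ont\label{p:base}\\
&S\to T\ \Longrightarrow\ \dom(S)\to\dom(T)\text{ and }\cod(S)\to\cod(T)
 \label{p:fun}\\
&\dom(S)\to\bot\text{ or }\cod(S)\to\bot\ \Longrightarrow\ S\to R_\bot
 \label{p:empty}\\[1ex]
&X\sqcup Y\to Z\iff X\to Z\text{ and }Y\to Z\label{p:or}\\
&Z\to X\sqcap Y\iff Z\to X\text{ and }Z\to Y\label{p:and}\\
&X\sqcap(Y\sqcup Z)\to(X\sqcap Y)\sqcup(X\sqcap Z)\label{p:dist}\\
&X\sqcap\neg X\to\bot,\quad\top\to X\sqcup\neg X\label{p:neg}\\
&X\sqcap Y\to\bot\Longrightarrow Y\to\neg X,\qquad
 \top\to X\sqcup Y\Longrightarrow\neg X\to Y\label{p:neg2}\\[1ex]
&\RE{X}\to R,\quad\cod(\RE{X})\to X,\quad\dom(\RE{X})\iso\exists R.X
 \label{p:ex}\\
&S\to R\text{ and }\cod(S)\to X\ \Longrightarrow\ \dom(S)\to\dom(\RE{X})
 \label{p:ex2}\\
&\forall R.X\iso\neg\exists R.\neg X\label{p:all}
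\end{align}
\end{definition}

These are the properties of $\ALCw$. Full $\ALC$ has one more, numbered (38) in
\cite{blv}, which we assume only in Theorem~\ref{thm:full}:
\begin{equation}
S\to R\text{ and }\dom(S)\to\forall R.X\ \Longrightarrow\ \cod(S)\to X.
\label{p:drop}
\end{equation}

In \cite{blv}, an ontology category may be enlarged by arbitrary objects built
from the signature, provided that its arrows are derived from the properties.
Enlarging it destroys no arrow. Hence an arrow occurs in some ontology category
exactly when it occurs in the one with all objects, which is the one defined
above.

The last two items of the next lemma are also in \cite[Lemma~8]{blv}; we include
their short proofs.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Modulo $\iso$, the concept objects form a Boolean algebra with order
$\to$ and operations $\top,\bot,\neg,\sqcap,\sqcup$.
\item[(b)] If $X\to\bot$ then $\exists R.X\to\bot$.
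\item[(c)] If $X\to Y$ then $\exists R.X\to\exists R.Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quotient is a bounded lattice by \eqref{p:base}, \eqref{p:or} and
\eqref{p:and}. It is distributive by \eqref{p:dist} and complemented by
\eqref{p:neg}, which proves (a). Now let $S=\RE{X}$, so that $S\to R$,
$\cod(S)\to X$ and $\exists R.X\to\dom(S)$ by \eqref{p:ex}. If $X\to\bot$, then
$S\to R_\bot$ by \eqref{p:empty}, so $\dom(S)\to\bot$ by \eqref{p:fun}. If
$X\to Y$, then $\dom(S)\to\exists R.Y$ by \eqref{p:ex2} and \eqref{p:ex}.\qed
\end{proof}

We regard an \emph{ultrafilter} of this algebra as a set $u$ of concept objects.
Thus $X\in u$ and $X\to Y$ imply $Y\in u$, and membership in $u$ obeys the truth
tables of $\top,\bot,\neg,\sqcap,\sqcup$. In a Boolean algebra, every subset
whose finite meets are all non-zero extends to an ultrafilter \cite{gh}. In
particular, if there is no arrow $X\to Y$, then $X\sqcap\neg Y$ is non-zero, and
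some ultrafilter contains $X$ but not $Y$.

We next give a meaning to every object of both categories.

\begin{definition}[Hypergraph interpretations]\label{def:hyper}
An \emph{edge} over a set $\Delta\neq\emptyset$ is a pair $(x,U)$ with
\emph{source} $x\in\Delta$ and non-empty \emph{target} $U\subseteq\Delta$. A
\emph{hypergraph interpretation} $\I$ assigns a set $A^\I\subseteq\Delta$ to
each concept name and a set $R^\I$ of edges to each role name. The Boolean
constructors are read as usual, $R_\top^\I$ is the set of all edges,
$R_\bot^\I=\emptyset$, and
\begin{align*}
\dom(S)^\I&=\text{the set of sources of the edges in }S^\I,\\
\cod(S)^\I&=\text{the union of the targets of the edges in }S^\I,\\
(\RE{X})^\I&=\{(x,U)\in R^\I\mid U\subseteq X^\I\},\\
(\exists R.X)^\I&=\{x\mid(x,U)\in R^\I\text{ for some }U\subseteq X^\I\},\\
(\forall R.X)^\I&=(\neg\exists R.\neg X)^\I.
\end{align*}
It is a \emph{hypergraph model} of $\Ont$ if $E^\I\subseteq F^\I$ for all
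$E\sqsubseteq F\in\Ont$.
\end{definition}

Here $\dom$ and $\cod$ send $R_\top^\I$ to $\Delta$ and $R_\bot^\I$ to
$\emptyset$, in agreement with Definition~\ref{def:cat}.

\begin{lemma}[Arrows are inclusions]\label{lem:sound}
Let $\I$ be a hypergraph model of $\Ont$. Then $X\to Y$ implies
$X^\I\subseteq Y^\I$, and $S\to T$ implies $S^\I\subseteq T^\I$.
\end{lemma}

\begin{proof}
Inclusion is reflexive and transitive, so it suffices to check
\eqref{p:base}--\eqref{p:all} with $\subseteq$ in place of $\to$.
Property~\eqref{p:base} holds because $\I$ is a model. Property~\eqref{p:fun}
says that adding edges removes no source and no target. Property~\eqref{p:empty}
holds because every edge has a source and a non-empty target.
Properties~\eqref{p:or}--\eqref{p:neg2} hold in any powerset, and \eqref{p:ex}
and \eqref{p:all} hold by definition. Under the premises of \eqref{p:ex2}, each
edge of $S^\I$ belongs to $R^\I$ and has its target inside $X^\I$. Hence
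$S^\I\subseteq(\RE{X})^\I$, and we take sources.\qed
\end{proof}

\begin{remark}\label{rem:res}
The proof of \cite[Lemma~10]{blv}, which concerns full $\ALC$, introduces a role
object with a prescribed domain, although the definitions there do not list such
objects. They are covered by allowing \emph{restricted roles} $S|_X$, with
\begin{equation}
S|_X\to S,\qquad\dom(S|_X)\iso\dom(S)\sqcap X.\label{p:res}
\end{equation}
Lemma~\ref{lem:sound} remains true with
$(S|_X)^\I=\{(x,U)\in S^\I\mid x\in X^\I\}$, and no other proof changes. So our
main theorem holds whether or not these objects are admitted.
\end{remark}

Before turning to the sublogic, we note that the tableau argument for
\cite[Theorem~2]{blv} can be replaced by the textbook canonical model
\cite[Chapter~4]{brv}. The following theorem is not used later.

\begin{theorem}\label{thm:full}
Add Property~\eqref{p:drop} and the restricted roles \eqref{p:res} to
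Definition~\ref{def:cat}. Then $C_0\to\bot$ iff $C_0^\I=\emptyset$ in every
ordinary model $\I$ of $\Ont$.
\end{theorem}

\begin{proof}
``$\Longrightarrow$''. An ordinary model is a hypergraph model in which the
edges of role names have singleton targets. If $(x,\{y\})\in R^\I$ and
$x\in(\forall R.X)^\I$, then $y\in X^\I$. Thus \eqref{p:drop} also holds for
inclusions, and the proof of Lemma~\ref{lem:sound} applies.

``$\Longleftarrow$''. Let $S=\RE{X}|_{\forall R.Y}$. Then $S\to R$ and
$\dom(S)\iso\exists R.X\sqcap\forall R.Y$. We have $\cod(S)\to X$ by
\eqref{p:fun} and \eqref{p:ex}, and $\cod(S)\to Y$ by \eqref{p:drop}. So
\eqref{p:and}, \eqref{p:ex2} and \eqref{p:ex} give
\begin{equation}
\exists R.X\sqcap\forall R.Y\to\exists R.(X\sqcap Y).\label{eq:K}
\end{equation}
Suppose there is no arrow $C_0\to\bot$. Let $\Delta$ be the set of all
ultrafilters, one of which contains $C_0$. Put $A^\I=\{u\mid A\in u\}$, and let
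$(u,v)\in R^\I$ iff $v$ includes $N_u=\{Y\mid\forall R.Y\in u\}$. If
$\exists R.X\in u$, then \eqref{eq:K} gives
$\exists R.(X\sqcap Y_1\sqcap\dots\sqcap Y_k)\in u$ for all
$Y_1,\dots,Y_k\in N_u$. These conjunctions are non-zero by
Lemma~\ref{lem:basic}(b), so some $R^\I$-successor of $u$ contains $X$. If
$\exists R.X\notin u$, then $\neg X\in N_u$ by Lemma~\ref{lem:basic}(c) and
\eqref{p:all}, so no successor contains $X$. Induction on concepts, using
\eqref{p:all} for $\forall$, now gives $C^\I=\{u\mid C\in u\}$. Hence $\I$ is a
model of $\Ont$ with $C_0^\I\neq\emptyset$.\qed
\end{proof}

\section{Reasoning in the sublogic $\ALCw$}\label{sec:reason}

We return to the arrows generated by \eqref{p:base}--\eqref{p:all}. A
two-element model shows that the omitted Property~\eqref{p:drop} does not follow
from them.

\begin{example}
Let $\Delta=\{a,b\}$, $A^\I=\{a\}$ and $R^\I=\{(a,\Delta)\}$. This is a
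hypergraph model of the ontology $\{\top\sqsubseteq\forall R.A\}$. For this
ontology we have $\dom(R)\to\top\to\forall R.A$, so \eqref{p:drop} would give
$\cod(R)\to A$. Lemma~\ref{lem:sound} excludes that arrow, because
$\cod(R)^\I=\Delta$.
\end{example}

\begin{definition}[Satisfiability in $\ALCw$]
Following {\upshape\cite[Definition~10]{blv}}, we call $C_0$
\emph{unsatisfiable} with respect to $\Ont$ if $C_0\to\bot$, and
\emph{satisfiable} otherwise.
\end{definition}

Let $\Sigma$ consist of $\bot$, the subconcepts of $C_0$ and $\Ont$, and the
concepts $\neg C$ and $\exists R.\neg C$ for each such subconcept $\forall R.C$.
This set is closed under subconcepts, and $n=|\Sigma|$ is at most linear in the
size of the input.

\begin{lemma}[Small models]\label{lem:small}
If $C_0$ is satisfiable with respect to $\Ont$, then $\Ont$ has a hypergraph
model $\I$ with $C_0^\I\neq\emptyset$ that has at most $n^2$ elements, and at
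most $n^3$ edges for all role names together.
\end{lemma}

\begin{proof}
For each pair $(C,D)\in\Sigma\times\Sigma$ with no arrow $C\to D$, choose one
ultrafilter containing $C$ but not $D$. Let $\Delta$ be the set of chosen
ultrafilters, so that $|\Delta|\le n^2$, and write
$[C]=\{u\in\Delta\mid C\in u\}$. By this choice,
\begin{equation}
[C]\subseteq[D]\iff C\to D\qquad\text{for all }C,D\in\Sigma.\label{eq:key}
\end{equation}
Taking $D=\bot$, we see that $[C]=\emptyset$ iff $C\to\bot$. In particular
$[C_0]\neq\emptyset$. Define
\[
A^\I=[A],\qquad
R^\I=\{(u,[C])\mid\exists R.C\in\Sigma,\ u\in[\exists R.C]\}.
\]
There are at most $n^3$ such pairs in total. They are edges, since
$[C]=\emptyset$ would give $C\to\bot$, hence $[\exists R.C]=\emptyset$ by
Lemma~\ref{lem:basic}(b).

We show that $C^\I=[C]$ for all $C\in\Sigma$. The induction is on the number of
constructors in $C$, each $\forall$ being counted three times. Names and Boolean
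constructors are immediate, and \eqref{p:all} reduces the case of $\forall R.D$
to that of $\exists R.\neg D$. Consider $\exists R.D\in\Sigma$, where we know
that $D^\I=[D]$.
\begin{itemize}
\item If $u\in[\exists R.D]$, the edge $(u,[D])$ shows that
$u\in(\exists R.D)^\I$.
\item If $u\in(\exists R.D)^\I$, there is some $\exists R.C\in\Sigma$ with
$u\in[\exists R.C]$ and $[C]\subseteq[D]$. Then $C\to D$ by \eqref{eq:key}, and
$\exists R.C\to\exists R.D$ by Lemma~\ref{lem:basic}(c). Hence
$u\in[\exists R.D]$.
\end{itemize}
It follows that $C_0^\I=[C_0]\neq\emptyset$, and that
$E^\I=[E]\subseteq[F]=F^\I$ for each axiom $E\sqsubseteq F$ of $\Ont$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Concept satisfiability in $\ALCw$ with respect to arbitrary ontologies is
decidable in deterministic polynomial space. Moreover, it is NP-complete.
\end{theorem}

\begin{proof}
If $C_0$ is non-empty in some hypergraph model of $\Ont$, then it is satisfiable
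by Lemma~\ref{lem:sound}. If it is satisfiable, then Lemma~\ref{lem:small}
provides such a model with at most $n^2$ elements and $n^3$ edges. Only the
names occurring in the input matter, so this model can be written in $O(n^5)$
bits, with subsets of $\Delta$ given as bit vectors.

Given a candidate $\I$, we compute $C^\I$ for all $C\in\Sigma$ bottom-up. Each
step is a Boolean operation on bit vectors or one pass over the list of edges.
We then test the axioms and whether $C_0^\I\neq\emptyset$. This takes polynomial
time, so the problem is in NP. Trying all candidates in turn, in the same
memory, decides it deterministically in polynomial space.

Finally, let $\Ont=\emptyset$ and let $C_0$ contain no role name. Then $C_0$ is
non-empty in some hypergraph interpretation iff it is satisfiable as a
propositional formula. Hence the problem is NP-hard.\qed
\end{proof}

\section{Conclusion}

As far as satisfiability is concerned, passing from $\ALC$ to $\ALCw$ amounts to
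letting a role lead to a non-empty set rather than to a single element. An
existential restriction can then use the whole extension of its filler as its
witness, and elements are needed only to refute inclusions between pairs of
subconcepts. This gives the polynomial-space theorem of \cite{blv}, sharpened to
NP-completeness. Our proof concerns the decision problem itself: it neither
uses nor verifies the saturation algorithm of that paper.

\end{document}
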